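\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}

\title{\LARGE \bf A Trichotomy for the Preview of IID Packet Drops Needed to Stabilize a Linear Control System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far ahead a controller must know the packet drops at its input. The question arises in physical watermarking: deliberate drops are known to the defender in advance, but acting on future drops reveals information about them. We consider LQG control of an unstable, stabilizable and detectable linear plant under IID drops. Let $p_d$ be the critical drop probability for finite cost when drops more than $d$ steps ahead must stay hidden from an eavesdropper, or equivalently are unknown to the controller. The unrestricted value $p_\infty$ is known from Kalman filtering with intermittent observations. We prove that every such plant belongs to exactly one of three classes, given by rank conditions. In the first, $p_d=p_\infty$ for some finite $d$. In the second, the gap never closes but is exponentially small. In the third, $p_d=p_\infty(1-(\kappa+o(1))\log d/d)$ for an explicit rational $\kappa>0$. Multiple inputs, Jordan blocks and eigenvalue cycles are all allowed. Almost every plant is in the first class, unless it has a single input and an oscillatory dominant mode, in which case $\kappa=1$. By duality, the result decides when a finite table of gains, indexed by recent losses, attains the critical value of the Kalman filter.
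\end{abstract}

\section{Introduction}
An adversary can hide an attack on a cyber-physical system by replacing its measurements with recorded or simulated ones. Physical watermarking counters this by letting the input depend on secret randomness and testing for its effect on the output \cite{Mo2009,Satch}. Ozel, Weerakkody and Sinopoli proposed to use a Bernoulli sequence of deliberately dropped control packets as the secret, either alone \cite{Ozel} or together with a Gaussian signal \cite{WOS}. For an unstable plant, the usable drop rates are limited by a critical probability, above which the LQG cost is infinite.

We focus on a feature that separates deliberate drops from natural ones: the defender knows them in advance. Remark 1 of \cite{WOS} points this out and leaves open the design of a controller that uses this knowledge. Such a controller pays in secrecy, because an input that anticipates a drop tells an eavesdropper about it. The designer therefore needs to know how many steps of the watermark must be used, and thereby exposed, in order to tolerate a given drop probability. The same question arises in a network that announces its losses $d$ steps ahead.

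The two extreme cases have a long history. Without preview, the critical probability is that of a modified Riccati equation \cite{Sinopoli,Schenato}. For a single input it equals $\prod|\lambda|^{-2}$, with the product taken over the unstable eigenvalues \cite{Elia,Schenato}. With full preview, the problem is dual to Kalman filtering with intermittent observations. Its critical value was found for non-degenerate systems in \cite{MoCritical} and in general by Park and Sahai \cite{ParkSahai}; see also \cite{Marelli}. Typically it equals $\rho^{-2}$, where $\rho$ is the spectral radius, so the two extremes can differ by a factor exponential in the dimension. The closest work to ours is that of Ramnarayan, Ranade and Sahai \cite{RRS}, who measured the value of non-causal information about arrivals by the change in the critical probability of a vector plant. Estimators whose gains depend on a finite loss history were designed in \cite{SmithSeiler,Dolz}, and switched controllers with a finite mode preview in \cite{Essick}.

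To our knowledge, however, it has not been determined for which plants a finite preview recovers the full critical value, or how much is lost when it does not. We answer both questions for every unstable, stabilizable and detectable plant under IID drops (Theorem \ref{thm:main}). The preview needed to come within a relative distance $\epsilon$ of the full critical value is bounded, or of order $\log(1/\epsilon)$, or asymptotic to $\kappa\,\epsilon^{-1}\log(1/\epsilon)$. No other behavior occurs. Both the class and the constant $\kappa$ are determined by rank conditions on $(A,B)$. The lower bounds apply to nonlinear and randomized controllers that know the entire drop sequence and are only required to hide its distant future.

We first derive the optimal controller by standard jump linear methods \cite{Costa}, and then state the classification. The upper bounds count the drop patterns that leave a mode uncontrolled, using Schmidt's theorem on zeros of linear recurrences \cite{Schmidt}. Zeros of recurrences were used earlier to decide controllability under data losses \cite{Jungers}. The lower bounds use deliveries separated by gaps that the controller cannot see across. We close with examples of all three classes.

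\section{System Model}
\subsection{Control with Deliberate Drops}
We consider the discrete time system
\begin{equation}
x_{k+1}=Ax_k+\eta_kBu_k+w_k,\qquad y_k=Cx_k+v_k .\label{eq:plant}
\end{equation}
The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ has spectral radius $\rho>1$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are IID, with $Q,R\succ0$. The variables $\eta_k\in\{0,1\}$ are IID with $\Prob(\eta_k=0)=p\in(0,1)$. A time $k$ with $\eta_k=1$ is a \emph{delivery}. We take $x_0\sim\mathcal N(0,P)$, where $P$ is the steady state prediction covariance of the Kalman filter. All these random elements are independent. The filtered estimate is $\hat x_{k|k}$ and its error covariance is $\bar P$.

A \emph{policy} selects $u_k$ as a measurable function of $y_{0:k}$, the entire sequence $\eta_{0:\infty}$, and independent private randomness. With $\|x\|_X^2=x^TXx$ and $W,U\succ0$, its cost is
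\begin{equation*}
J=\limsup_{N\to\infty}\frac1N\,\E\sum_{k=0}^{N-1}\big(\|x_k\|_W^2+\eta_k\|u_k\|_U^2\big).
\end{equation*}

\subsection{Eavesdropper Model}
An eavesdropper records all outputs and applied inputs. A policy has \emph{exposure at most $d$} if, for every $k$,
\begin{equation*}
\big(y_{0:k},(\eta_ju_j)_{j\le k},\eta_{0:k+d}\big)\ \text{ is independent of }\ \eta_{k+d+1:\infty}.
\end{equation*}
Thus the record says nothing about the watermark more than $d$ steps ahead, even if the earlier drops are disclosed. A policy has \emph{preview $d$} if $u_k$ uses the drops only through $\eta_{0:k+d}$. Such a policy has exposure at most $d$.

Let $J_d(p)$ be the infimum of $J$ over policies with exposure at most $d$, and $J_\infty(p)$ the infimum over all policies. The critical probabilities are
\begin{equation*}
p_d=\sup\{p:\ J_d(p)<\infty\},\qquad d=0,1,\dots,\infty .
\end{equation*}
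They are nondecreasing in $d$.

\section{An Optimal Preview Controller}\label{sec:controller}
For $a\in\{0,1\}$ and $X\succeq0$, let
\begin{align*}
L(X)&=-(U+B^TXB)^{-1}B^TXA,\\
g_a(X)&=W+A^TXA+aA^TXBL(X).
\end{align*}
Fix $d<\infty$. Define matrices indexed by $\{0,1\}^d$ through $S_0=0$ and
\begin{equation}
S_{N+1}(\eta_{0:d-1})=\E\big[g_{\eta_0}(S_N(\eta_{1:d}))\,\big|\,\eta_{0:d-1}\big].\label{eq:ric}
\end{equation}
We write $\bar S_N=\E S_N(\eta_{0:d-1})$. We also use the noise free system
\begin{equation}
x_{k+1}=Ax_k+\eta_kBu_k.\label{eq:free}
\end{equation}
A state $x_0$ is \emph{$d$-stabilizable} if some inputs $u_k=u_k(\eta_{0:k+d})$ give $\sum_k\E(\|x_k\|^2+\eta_k\|u_k\|^2)<\infty$ in \eqref{eq:free}. By superposition, these states form a subspace. On it the inputs can be chosen linear in $x_0$, with cost at most a constant times $\|x_0\|^2$.

\begin{theorem}\label{thm:lqg}
For $d<\infty$ the following are equivalent.
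\begin{enumerate}
\item $J_d(p)<\infty$.
\item The sequence $S_N$ is bounded.
\item Every state is $d$-stabilizable.
\end{enumerate}
In this case $S_N$ increases to a limit $S$ with mean $\bar S$, the policy
\begin{equation}
u_k=L\big(S(\eta_{k+1:k+d})\big)\,\hat x_{k|k}\label{eq:opt}
\end{equation}
is optimal among all policies with exposure at most $d$, and
\begin{equation*}
J_d(p)=\tr\big(\bar SQ+(W+A^T\bar SA-\bar S)\bar P\big).
\end{equation*}
\end{theorem}
\begin{proof}
Completing the square gives
\begin{multline}
\|x\|_W^2+a\|u\|_U^2+\|Ax+aBu\|_X^2\\
=\|x\|^2_{g_a(X)}+a\|u-L(X)x\|^2_{U+B^TXB}.\label{eq:square}
\end{multline}
Hence $g_a$ is monotone and $S_N$ is nondecreasing. We apply \eqref{eq:square} at time $k$ with $X=X^{(k)}=S_{N-1-k}(\eta_{k+1:k+d})$.

In \eqref{eq:free}, $\eta_{k+d}$ is independent of $(x_k,\eta_{0:k+d-1})$, so the expectations telescope. The least expected $N$ step cost given $\eta_{0:d-1}$ is therefore $\|x_0\|^2_{S_N(\eta_{0:d-1})}$, and 3) implies 2). If 2) holds, the limit $S$ is a fixed point of \eqref{eq:ric}. The same computation with $S$ shows that state feedback with the gain in \eqref{eq:opt} has total conditional cost at most $\|x_0\|^2_{S(\eta_{0:d-1})}$. This proves 3), and shows that this quantity is the least total cost.

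Now take a policy for \eqref{eq:plant} with exposure at most $d$ and finite cost. Given the drops and the private randomness, it is an ordinary causal policy. So $e_k=x_k-\hat x_{k|k}$ is independent of $y_{0:k}$, the drops and the private randomness. We have
\begin{equation*}
x_k=A\hat x_{k-1|k-1}+\eta_{k-1}Bu_{k-1}+Ae_{k-1}+w_{k-1}.
\end{equation*}
The exposure condition at time $k-1$ thus makes $\eta_{k+d}$ independent of $(x_k,\eta_{0:k+d-1})$. Telescoping again, the expected $N$ step cost equals
\begin{align*}
&\tr(\bar S_NP)+\sum_{j=0}^{N-1}\tr\big(\bar S_jQ+(W+A^T\bar S_jA-\bar S_{j+1})\bar P\big)\\
&\quad+\sum_{k=0}^{N-1}\E\,\eta_k\|u_k-L(X^{(k)})\hat x_{k|k}\|^2_{U+B^TX^{(k)}B}.
\end{align*}
Here $W+A^T\bar S_jA-\bar S_{j+1}\succeq0$ and $Q\succ0$. Dividing by $N$ shows that 1) implies 2), and that the stated cost is a lower bound. The same identity with $S$ in place of every $S_j$, and a nonnegative terminal cost added, shows that \eqref{eq:opt} attains it.
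\end{proof}

\begin{remark}
If an independent IID Gaussian watermark with covariance $\mathcal Q$ is added to \eqref{eq:opt}, the same identity bounds the extra cost by $(1-p)\tr((U+B^T\bar SB)\mathcal Q)$. Thus $p_d$ is also the critical probability for a joint Bernoulli-Gaussian watermark of this form.
\end{remark}

We record three further facts. First, $J_d(p)<\infty$ for all $p<p_d$, since the controller can add drops of its own. Second, conditioning on $\eta_{0:\infty}$ and using \eqref{eq:square} bounds the $N$ step cost of any policy below by $\sum_{j<N}\tr(\bar S^\infty_jQ)$. Here $x^T\bar S_j^\infty x$ is the least expected $j$ step cost of \eqref{eq:free} with all drops known. So $J_\infty(p)=\infty$ if these costs are unbounded.

Third, stable modes play no role. Write $A=\mathrm{diag}(A_u,A_s)$, where $A_s$ carries the eigenvalues with $|\lambda|<1$. Square summable inputs keep the second component square summable. Hence a state is $d$-stabilizable if and only if its first component is $d$-stabilizable for $(A_u,B_u)$. From now on $(A,B)$ denotes this reduced pair and $n$ its dimension. It is controllable, and all its eigenvalues satisfy $|\lambda|\ge1$.

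\section{The Three Classes of Plants}\label{sec:classes}
\subsection{Critical Sets}
With $z_k=A^{1-k}x_k$ and $B_k=A^{-k}B$, system \eqref{eq:free} becomes
\begin{equation}
z_{k+1}=z_k+\eta_kB_ku_k .\label{eq:frame}
\end{equation}
For $T\subseteq\mathbb Z$, define the space of real row vectors
\begin{equation*}
\mathcal N_T=\{\xi:\ \xi B_k=0\text{ for all }k\in T\}.
\end{equation*}
If $\xi\in\mathcal N_T$, deliveries in $T$ cannot change $\xi z_k$. Note that $\mathcal N_{T+1}=\mathcal N_TA$.

Let $\rho=r_1>\dots>r_s\ge1$ be the distinct moduli of the eigenvalues. Let $\mathbb R^n=X_1\oplus\dots\oplus X_s$ be the corresponding spectral subspaces, which we call \emph{levels}. Let $X_i^*$ be the row vectors that vanish on every $X_j$ with $j\ne i$.

The eigenvalues generate a finitely generated multiplicative group $\Gamma$. Let $h$ be the number of roots of unity in $\Gamma$. Then the group $\Gamma^h$ of $h$th powers contains no root of unity other than $1$. A set $Z\subseteq\mathbb Z$ is \emph{periodic} if it is a union, possibly empty, of residue classes modulo $h$. We write $\theta(Z)$ for the density of its complement. The projections onto the levels are polynomials in $A^h$. So every $A^h$-invariant subspace, in particular $\mathcal N_Z$, is the direct sum of its intersections with the levels.

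Define
\begin{equation}
p_*=\min\big\{r_i^{-2/\theta(Z)}:\ Z\text{ periodic},\ \mathcal N_Z\cap X_i^*\neq\{0\}\big\}.\label{eq:pstar}
\end{equation}
Controllability gives $\theta(Z)\ge1/h$ in \eqref{eq:pstar}, and $Z=\emptyset$ gives $p_*\le\rho^{-2}$. If the pair $(Z,i)$ attains the minimum, we call $Z$ \emph{critical at level $i$} and put $\mathcal D_Z=\mathcal N_Z\cap X_i^*$. In that case $r_i>1$, and $i$ and $\theta(Z)$ determine each other. Translates of $Z$ are critical, with $\mathcal D_{Z+1}=\mathcal D_ZA$. By minimality,
\begin{equation}
\mathcal N_{Z'}\cap X_j^*=\{0\}\label{eq:max}
\end{equation}
whenever $Z'\supseteq Z$ is periodic, $j\le i$ and $(Z',j)\ne(Z,i)$.

Two quantities decide the class of a plant. The first is
\begin{equation*}
\mathcal G=\sum_{Z\text{ critical},\ 0\notin Z}\mathcal D_Z .
\end{equation*}
For the second, fix a critical $Z$. A finite set $T\subset\mathbb Z\setminus Z$ is \emph{deficient} if $\mathcal D_Z\cap\mathcal N_T\ne\{0\}$. Let $m_Z$ be the largest $m\ge0$ with the following property. There are residues $b_1,\dots,b_m\notin Z$, not necessarily distinct, such that $\{k_1,\dots,k_m\}$ is deficient for all $k_j\equiv b_j\pmod h$. Put
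\begin{equation}
\kappa=\max_{Z\text{ critical}}\ m_Z/\theta(Z).\label{eq:kappa}
\end{equation}

By \eqref{eq:max}, the times $k_j$ can be chosen in turn so that each lowers the dimension of $\mathcal D_Z\cap\mathcal N_T$ until it is zero. Hence $m_Z\le\dim\mathcal D_Z-1$, with equality for a single input. Since $\mathcal D_Z$ is $A^h$-invariant, $m_Z\ge1$ exactly when some singleton $\{k\}$ is deficient. Translating by $-k$ then gives a nonzero $\xi\in\mathcal G$ with $\xi B=0$. The three cases below are therefore exclusive and exhaustive.

\subsection{The Classification}
\begin{theorem}\label{thm:main}
Consider the unstable, stabilizable and detectable system \eqref{eq:plant} with IID drops. Then $J_\infty(p)<\infty$ if and only if $p<p_*$, and exactly one of the following cases holds.

\emph{Class I.} No nonzero $\xi\in\mathcal G$ satisfies $\xi B=0$. Then $p_d=p_*$ for all large $d$.

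\emph{Class II.} Some nonzero $\xi\in\mathcal G$ satisfies $\xi B=0$, and $\kappa=0$. Then there are $c_1,c_2>0$ such that, for all large $d$,
\begin{equation*}
e^{-c_1d}\le p_*-p_d\le e^{-c_2d}.
\end{equation*}

\emph{Class III.} $\kappa>0$. Then, as $d\to\infty$,
\begin{equation*}
\log\frac{p_*}{p_d}=\frac{\kappa\log d+O(\log\log d)}{d}.
\end{equation*}
In particular, $p_d=p_\infty$ for some finite $d$ if and only if the plant is in Class I.
\end{theorem}

The value $p_\infty=p_*$ is not new. By duality it is the critical value of \cite{ParkSahai}, written in a different form. Our contribution is the behavior at finite $d$. The proof occupies Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{corollary}\label{cor:generic}
Suppose that no ratio of two distinct eigenvalues with $|\lambda|\ge1$ is a root of unity. Then $p_\infty=\rho^{-2}$. The plant is in Class I if the range of $B$ projects onto the dominant level $X_1$, and in Class III otherwise. For a single input, $\kappa=\dim X_1-1$.
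\end{corollary}
\begin{proof}
The map $\lambda\mapsto\lambda^h$ is injective on the spectrum and has nonzero derivative there, so $A$ is a polynomial in $A^h$. Each $\mathcal N_Z$ is thus $A$-invariant, and is zero for $Z\neq\emptyset$ by controllability. The only critical set is $\emptyset$, and $\mathcal G=\mathcal D_\emptyset=X_1^*$.
\end{proof}

For Lebesgue almost every unstable plant, Corollary \ref{cor:generic} applies and $X_1$ belongs to one real eigenvalue or one complex pair. Almost every plant is therefore in Class I, unless it has a single input and a dominant complex pair, in which case $\kappa=1$.

The theorem also applies to estimation. Let the sensor packets of $x_{k+1}=Ax_k+w_k$, $y_k=Cx_k+v_k$ be lost according to $\{\eta_k\}$, where $A$ is again the full state matrix. As in \cite{SmithSeiler}, consider predictors that use a table of $2^d$ gains,
\begin{equation}
\hat x_{k+1}=A\hat x_k+\eta_kK(\eta_{k-d:k-1})(y_k-C\hat x_k).\label{eq:table}
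\end{equation}
We extend the IID sequence $\{\eta_k\}$ to negative times to initialize the table.

\begin{corollary}\label{cor:filter}
Let $(A,C)$ be detectable, $\rho>1$, $Q,R\succ0$, and the losses IID. The supremum of the $p$ for which some predictor \eqref{eq:table} has bounded mean square error is the value $p_d$ of the pair $(A^T,C^T)$. Some finite table has the same critical value as the Kalman filter if and only if $(A^T,C^T)$ is in Class I.
\end{corollary}
\begin{proof}
Form $g_a$ and $S_N$ with $(A^T,C^T,Q,R)$ in place of $(A,B,W,U)$. Let $\Sigma_k$ be the second moment of the error given $(\eta_{k-1},\dots,\eta_{k-d})$. Given $\eta_k$ as well, the next second moment is
\begin{equation*}
(A-\eta_kKC)\Sigma_k(A-\eta_kKC)^T+Q+\eta_kKRK^T .
\end{equation*}
This is at least $g_{\eta_k}(\Sigma_k)$, with equality for $K=-L(\Sigma_k)^T$. Averaging over $\eta_{k-d}$ gives $\Sigma_k\succeq S_k$ by induction. Conversely, suppose $S$ is finite, and choose $a\ge1$ with $\Sigma_0\preceq aS$. The table $K=-L(S)^T$ then gives $\Sigma_k\preceq aS$ for all $k$. Finally, the Kalman filter is at least as good as any table, and its mean error covariance is at least $\bar S_k^\infty$. So its critical value is $p_*$, by Theorem \ref{thm:main} and Section \ref{sec:full}.
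\end{proof}

\section{The Preview That Suffices}\label{sec:upper}
In this section and the next, unless stated otherwise, $p_*/2\le p<p_*$ and $\epsilon=\log(p_*/p)$. For $Z$ critical at level $i$,
\begin{equation}
r_i^2p^{\theta(Z)}=e^{-\epsilon\theta(Z)}.\label{eq:eps}
\end{equation}
The positive constants $c,\gamma$ depend only on $(A,B)$, and $c$ may change between occurrences. We begin with a counting lemma.

\begin{lemma}\label{lem:zeros}
There is an integer $N_0$, depending only on $(A,B)$, with the following properties.
\begin{enumerate}
\item If $\xi B_k=0$ for more than $N_0$ times $k$ in one residue class, then $\xi B_k=0$ on the whole class.
\item For critical $Z$, every deficient set has at most $N_0$ elements, and an interval of length $\ell$ contains at most $c\,\ell^{m_Z}$ deficient sets.
\end{enumerate}
\end{lemma}
The proof is in the appendix.

\subsection{Blocks and Waiting Times}
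Divide time into \emph{blocks} $[j\ell,(j+1)\ell)$, where $\ell$ is a multiple of $h$. Let $T$ be the set of deliveries in a block. Let $Z(T)$ be the union of the residue classes that contain more than $N_0$ points of $T$. Lemma \ref{lem:zeros} and a binomial bound give
\begin{equation}
\mathcal N_T\subseteq\mathcal N_{Z(T)},\qquad \Prob(Z(T)=Z)\le c\,\ell^{hN_0}p^{\theta(Z)\ell}.\label{eq:type}
\end{equation}

A set $T$ \emph{controls level $i$} if $\mathcal N_T\cap(X_1^*\oplus\dots\oplus X_i^*)=\{0\}$. Inputs at the times in $T$ can then cancel the components of the state in $X_1,\dots,X_i$. A block is \emph{rare for level $i$} if $\mathcal N_{Z(T)}\cap X_j^*\neq\{0\}$ for some $j\le i$, but $Z(T)$ is not critical at level $i$.

\begin{lemma}\label{lem:blocks}
A block is rare for level $i$ with probability at most $\delta_\ell\,r_i^{-2\ell}$, where $\delta_\ell=ce^{-\gamma\ell}$. If it is not rare and $T$ does not control level $i$, then $Z=Z(T)$ is critical at level $i$ and $T\setminus Z$ is deficient.
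\end{lemma}
\begin{proof}
For a rare block with $Z(T)=Z$, \eqref{eq:pstar} gives
\begin{equation*}
r_i^2p_*^{\theta(Z)}\le r_j^2p_*^{\theta(Z)}\le1 .
\end{equation*}
The first inequality is strict if $j<i$, and the second is strict if $j=i$. There are finitely many periodic sets, so \eqref{eq:type} proves the bound.

If $T$ does not control level $i$, some nonzero $\xi\in\mathcal N_T\subseteq\mathcal N_Z$ lies in $X_1^*\oplus\dots\oplus X_i^*$. Its components along the levels also lie in $\mathcal N_Z$. If the block is not rare, $Z$ must be critical at level $i$. Then $\xi\in\mathcal D_Z$ by \eqref{eq:max}.
\end{proof}

\begin{lemma}\label{lem:wait}
Let $\tau_i$ be the first $k\ge0$ such that the deliveries in $[k,k+d]$ control level $i$. If
\begin{equation*}
\limsup_{k\to\infty}\Prob(\tau_i\ge k)^{1/k}<r_i^{-2}\quad\text{for all }i,
\end{equation*}
then every state is $d$-stabilizable.
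\end{lemma}
\begin{proof}
We use downward induction on $i$. Suppose that the states in $X_{i+1}\oplus\dots\oplus X_s$ are $d$-stabilizable, and let $x_0\in X_i$. Apply no input before $\tau_i$. At time $\tau_i$ the controller sees the window $[\tau_i,\tau_i+d]$, and uses it to bring $x_{\tau_i+d+1}$ into $X_{i+1}\oplus\dots\oplus X_s$. There are finitely many window patterns, so the inputs and states involved are bounded by a constant times $\|A^{\tau_i}x_0\|$.

The drops after the window are IID and independent of $x_{\tau_i+d+1}$, so the induction hypothesis applies from there. The total cost is at most a constant, which may depend on $d$ and $p$, times $\sum_k\Prob(\tau_i\ge k)\|A^kx_0\|^2$. This sum is finite.
\end{proof}

The gains in this proof may be very large. They do not affect the threshold, because they only pass the state to lower levels.

\begin{remark}
The constants in Lemma \ref{lem:zeros} are large in general, but Lemma \ref{lem:wait} can give explicit previews. Suppose that the eigenvalues are real and positive, $\rho$ is simple and $s\ge2$. One delivery then controls level $1$. Any $n$ deliveries control every level, since a nonzero real exponential polynomial of order $n$ with positive bases has at most $n-1$ real zeros. Hence $p_d=\rho^{-2}$ as soon as
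\begin{equation*}
r_2^{2(d+1)}\,\Prob\big(\mathrm{Bin}(d+1,1-\rho^{-2})<n\big)<1 .
\end{equation*}
\end{remark}

\subsection{Class III}
Take $\ell=h\lfloor(d+1)/h\rfloor$, and let $\beta_i$ be the probability that a block does not control level $i$. Then $\Prob(\tau_i\ge N\ell)\le\beta_i^N$. For critical $Z$, a given deficient set equals $T\setminus Z$ with probability at most $cp^{\theta(Z)\ell}$. Lemmas \ref{lem:zeros} and \ref{lem:blocks} and \eqref{eq:eps} give
\begin{equation*}
r_i^{2\ell}\beta_i\le\delta_\ell+c\sum_{Z\text{ critical}}\ell^{m_Z}e^{-\epsilon\theta(Z)\ell}.
\end{equation*}
Let $\epsilon=(\kappa\log\ell+c')/\ell$, where $c'$ is a large constant. The right side is then below $1$ for large $\ell$. By Lemma \ref{lem:wait},
\begin{equation*}
\log(p_*/p_d)\le(\kappa\log d+O(1))/d .
\end{equation*}

\subsection{Class II}
Take $\ell=h\lfloor(d+1)/(2h)\rfloor$, so that a window starting at a block covers two blocks. Since $\kappa=0$, only the empty set is deficient. By Lemma \ref{lem:blocks}, a block that does not control level $i$ is either rare or \emph{pure of type $Z$}. The latter means that $Z(T)=Z$ is critical at level $i$ and $T\subset Z$. It has probability at most $p^{\theta(Z)\ell}\le r_i^{-2\ell}e^{-\epsilon\ell/h}$.

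Two adjacent pure blocks of types $Z\ne Z'$ together control level $i$. Indeed $\theta(Z)=\theta(Z')$, so $Z\cup Z'$ strictly contains $Z$, and \eqref{eq:max} and \eqref{eq:type} apply. If $\tau_i\ge N\ell$, the first $N$ blocks therefore consist of some number $\nu$ of rare blocks and at most $\nu+1$ runs of pure blocks of constant type. There are at most $2^h$ types. Hence
\begin{align*}
r_i^{2\ell N}\Prob(\tau_i\ge N\ell)&\le\sum_{\nu=0}^N\binom N\nu2^{h(\nu+1)}\delta_\ell^\nu e^{-\epsilon\ell(N-\nu)/h}\\
&=2^h\big(e^{-\epsilon\ell/h}+2^h\delta_\ell\big)^N .
\end{align*}
For $\epsilon=e^{-\gamma\ell/2}$ and large $\ell$, the last bracket is below $1$. Lemma \ref{lem:wait} gives $p_*-p_d\le e^{-c_2d}$.

\subsection{Class I}
Fix $\ell$ with $\delta_\ell<1$, and let $d\ge\ell$. These choices do not depend on $p$. We show that every state is $d$-stabilizable for all $p\in[p_*/2,p_*)$.

Let $\mathcal D$ be the sum of all the spaces $\mathcal D_Z$, and let $Y=\{x:\ \xi x=0\text{ for all }\xi\in\mathcal D\}$. Both are $A$-invariant. In particular $Y$ is the sum of the spaces $Y_i=Y\cap X_i$.

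\textit{Step 1: States in $Y$.} Consider a block that is not rare for level $i$. Then $\mathcal N_{Z(T)}\cap X_i^*$ is either zero or one of the spaces $\mathcal D_Z$. So $\mathcal N_{Z(T)}$, and hence $\mathcal N_T$, vanishes on $Y_i$. This means that $Y_i$ lies in the span of the ranges of $B_k$, $k\in T$. Given $x_0\in Y_i$, wait for the first such block and use it to steer the state to zero. The first $N$ blocks are all rare with probability at most $\delta_\ell^Nr_i^{-2\ell N}$, so the cost is finite.

\textit{Step 2: The critical coordinates.} The Class I condition provides a gain $L_0$ with $\xi(A+BL_0)=0$ for all $\xi\in\mathcal G$. Let $\Pi$ be a projection with kernel $Y$, so that $\xi\Pi=\xi$ for $\xi\in\mathcal D$. For any $x_0$, define
\begin{equation*}
x_0'=\Pi x_0,\qquad x'_{k+1}=\Pi(A+\eta_kBL_0)x'_k ,
\end{equation*}
and $z_k'=A^{1-k}x_k'$. For $\xi\in\mathcal D_Z$ we have
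\begin{equation*}
\xi z'_{k+1}=\xi A^{-k}(A+\eta_kBL_0)x_k' .
\end{equation*}
This equals $\xi z'_k$ if $\eta_k=0$ or $k\in Z$. Otherwise it is zero, because $\xi A^{-k}\in\mathcal D_{Z-k}\subseteq\mathcal G$. Thus $\xi z_k'$ is constant until the first delivery outside $Z$, and zero afterwards.

Apply this to $\xi A^{k-1}\in\mathcal D_{Z+k-1}$. It shows that $\xi x_k'$ equals $\xi A^kx_0$ on an event of probability at most $cp^{\theta(Z)k}$, and is zero otherwise. The vectors in $\mathcal D$ separate the points of the range of $\Pi$. By \eqref{eq:eps},
\begin{equation}
\E\|x_k'\|^2\le c(1+k)^{2n}e^{-\epsilon k/h}\|x_0\|^2.\label{eq:decay}
\end{equation}

\textit{Step 3: Superposition.} Put $f_0=(I-\Pi)x_0$ and $f_{k+1}=(I-\Pi)(A+\eta_kBL_0)x_k'$. Each $f_j$ lies in $Y$ and depends only on $\eta_{0:j-1}$. Let $(x^{(j)}_k,u^{(j)}_k)_{k\ge j}$ be the trajectory from Step 1, started at time $j$ in the state $f_j$. The input $u_k=L_0x_k'+\sum_{j\le k}u_k^{(j)}$ has preview $d$ and produces $x_k=x_k'+\sum_{j\le k}x_k^{(j)}$.

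By independence, the cost of the $j$th trajectory is at most a constant times $\E\|f_j\|^2$. This decays geometrically by \eqref{eq:decay}. Minkowski's inequality shows that the total cost is finite. Hence $p_d\ge p_*$.

\section{The Preview That Is Necessary}\label{sec:lower}
\subsection{Full Preview}\label{sec:full}
Here let $p\ge p_*$. Let $Z$ be critical at level $i$, and let $\xi$ be a left eigenvector of $A^h$ in the complexification of $\mathcal D_Z$. Choose $x_0$ with $\xi z_0\neq0$. With probability $p^{\theta(Z)jh}$ there is no delivery outside $Z$ before time $jh$. In that event $|\xi Ax_{jh}|=r_i^{jh}|\xi z_0|$, whatever the inputs. So $\E\|x_{jh}\|^2$ is bounded away from zero, the matrices $\bar S_j^\infty$ are unbounded, and $J_\infty(p)=\infty$.

Section \ref{sec:upper} shows that every $p<p_*$ admits finite cost for large $d$. This proves the first claim of Theorem \ref{thm:main} and completes Class I. The other classes need an elementary extrapolation bound, proved in the appendix.

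\begin{lemma}\label{lem:extra}
Let $\mathcal P$ be the span of the functions $t\mapsto t^\alpha\chi^t$ on $\mathbb Z^m$, in multi-index notation. Here $|\alpha|\le a$, and $\chi$ runs over a finite set of complex vectors whose entries have modulus one. Let
\begin{equation*}
\Omega_M=\{t\in\mathbb Z^m:\ (l-1)M\le t_l<lM,\ 1\le l\le m\}.
\end{equation*}
There is a constant $c_{\mathcal P}$ such that, for all large $M$, all $f\in\mathcal P$ and all $t\in\mathbb Z^m$,
\begin{equation*}
|f(t)|^2\le c_{\mathcal P}\Big(1+\frac{\|t\|}M\Big)^{2a}M^{-m}\sum_{t'\in\Omega_M}|f(t')|^2 .
\end{equation*}
\end{lemma}
Note that $\mathcal P$ is invariant under translations.

\subsection{Class III}
Let $Z$ attain the maximum in \eqref{eq:kappa}. Write $r$ for the modulus of its level, $\theta=\theta(Z)$ and $m=m_Z$. Let $b_1,\dots,b_m\in[0,h)$ be the residues in the definition of $m_Z$, and put $k_l(t)=b_l+ht_l$ for $t\in\mathbb Z^m$.

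\textit{Step 1: A family of uncontrolled directions.} We construct vectors $\xi(t)\in\mathcal D_Z$, not all zero, whose entries lie in a space $\mathcal P$ as in Lemma \ref{lem:extra}, such that for all $t$ and $l$,
\begin{equation}
\xi(t)B_{k_l(t)}=0,\qquad \xi(t+\mathbf 1)=\xi(t)(A/r)^h.\label{eq:family}
\end{equation}
Let the rows of $D$ be a basis of $\mathcal D_Z$. For $t$ with $t_1=0$, let
\begin{equation*}
G(t)=D\,\big[\,r^{k_1(t)}B_{k_1(t)}\ \cdots\ r^{k_m(t)}B_{k_m(t)}\,\big].
\end{equation*}
Its entries are exponential polynomials with bases of modulus one. By the choice of the residues, its largest rank $\varrho$ is smaller than its number of rows.

Take a $\varrho\times\varrho$ submatrix whose determinant is not identically zero, and add one more row. The signed $\varrho\times\varrho$ minors of the result, padded with zeros, form a row vector $\phi(t)\not\equiv0$. All minors of size $\varrho+1$ vanish, so $\phi(t)G(t)=0$. The family $\xi(t)=\phi(t-t_1\mathbf 1)D(A/r)^{ht_1}$ has the required properties.

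\textit{Step 2: Separated clusters of deliveries.} Put
\begin{equation*}
M=\lceil d/\log d\rceil,\qquad q=mM+\lceil d/h\rceil,\qquad H=hq .
\end{equation*}
For $t\in\Omega_M$, say that the period $[jH,(j+1)H)$ has \emph{pattern $t$} if its deliveries outside $Z$ are exactly $jH+k_1(t),\dots,jH+k_m(t)$. These times are distinct and avoid the last $d$ slots of the period. The $M^m$ patterns are disjoint events, each of probability $(1-p)^mp^{\theta H-m}\ge cp^{\theta H}$.

Let $E_j$ be the event that each of the periods $0,\dots,j-1$ has a pattern. For any inputs with preview $d$, define
\begin{equation*}
\Phi_j=M^{-m}\sum_{t\in\Omega_M}|\xi(t+jq\mathbf 1)z_{jH}|^2 .
\end{equation*}
Suppose that period $j$ has pattern $t$. By \eqref{eq:frame} and \eqref{eq:family}, no input in that period changes $\xi(t+jq\mathbf 1)z_k$. Apply Lemma \ref{lem:extra} to $t'\mapsto\xi(t'+(j+1)q\mathbf 1)z_{(j+1)H}$ at the point $t-q\mathbf 1$. This gives
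\begin{equation}
|\xi(t+jq\mathbf 1)z_{jH}|^2\le c\,(q/M)^{2a}\,\Phi_{j+1}.\label{eq:keep}
\end{equation}

On $E_j$ with $j\ge1$, we have $\xi z_{jH}=\xi z_{jH-d}$ for all $\xi\in\mathcal D_Z$. Moreover $z_{jH-d}$ depends only on $\eta_{0:jH-1}$. So $\mathbb I_{E_j}$ times the left side of \eqref{eq:keep} is independent of the drops in period $j$, and this also holds for $j=0$. Summing over the patterns,
\begin{equation*}
\E[\mathbb I_{E_{j+1}}\Phi_{j+1}]\ge c\,(M/q)^{2a}M^mp^{\theta H}\,\E[\mathbb I_{E_j}\Phi_j].
\end{equation*}

\textit{Step 3: The bound.} By \eqref{eq:family}, $\xi(t+jq\mathbf 1)z_{jH}=r^{-jH}\xi(t)Ax_{jH}$. Thus $r^{2jH}\Phi_j$ is at most $\|x_{jH}\|^2$ times a constant independent of $j$. By Lemma \ref{lem:extra}, $\xi(t)$ does not vanish on all of $\Omega_M$, so some $x_0$ has $\Phi_0>0$. If this state is $d$-stabilizable, then by \eqref{eq:eps}
\begin{equation*}
c\,(M/q)^{2a}M^me^{-\epsilon\theta H}<1 .
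\end{equation*}
Since $q/M=O(\log d)$ and $H=d+O(d/\log d)$, we obtain $\epsilon\ge(\kappa\log d-O(\log\log d))/d$. This completes Class III.

\subsection{Class II}
Let $\xi=\sum_{Z\in\mathcal C}\xi_Z\neq0$ satisfy $\xi B=0$. Here $\mathcal C$ is a family of critical sets that do not contain $0$, and $0\neq\xi_Z\in\mathcal D_Z$. For a row vector $\zeta$, let $\langle\zeta\rangle$ be the span of $\zeta A^{hj}$, $0\le j<n$. It is $A^h$-invariant. Put $H=nh$ and
\begin{equation*}
\mathcal E_Z=\langle\xi_Z\rangle,\qquad\mathcal E=\sum_{Z\in\mathcal C}\mathcal E_Z,\qquad\mathcal E^k=\mathcal E\cap\mathcal N_{\{k\}} .
\end{equation*}

\textit{Step 1: Directions that survive one delivery.} We claim that, for each $Z\in\mathcal C$,
\begin{equation}
\mathcal E_Z\subseteq\sum_{k\in[0,H)\setminus Z}\mathcal E^k .\label{eq:span}
\end{equation}
We have $\xi A^{hj}\in\mathcal E^{hj}$ and $hj\notin Z$, so the right side contains $\langle\xi\rangle$. Let $Z'\ne Z$ be a member of $\mathcal C$ at the same level. Then $\theta(Z')=\theta(Z)$, so some $k\in[0,h)$ lies in $Z'\setminus Z$, and $\mathcal E_{Z'}\subseteq\mathcal E^k$. The sum of $\langle\xi\rangle$ and these spaces $\mathcal E_{Z'}$ is $A^h$-invariant. It therefore contains the component of $\xi$ at this level, hence $\xi_Z$, hence $\mathcal E_Z$. This proves \eqref{eq:span}.

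\textit{Step 2: A renewal inequality.} For a space $\mathcal F$ of row vectors, put
\begin{equation*}
|x|_{\mathcal F}=\max\{|\zeta Ax|:\ \zeta\in\mathcal F,\ \|\zeta\|\le1\}.
\end{equation*}
Since $p_d$ is nondecreasing, we may take $d$ to be a large multiple of $H$. Suppose that every state is $d$-stabilizable. Let $V(x_0)$ be the least total cost of \eqref{eq:free}, with unit weights, given $\eta_{0:d-1}=0$. By the proof of Theorem \ref{thm:lqg}, $V$ is a positive definite quadratic form. Let $\sigma\in(0,\infty)$ be the largest constant with $V(x)\ge\sigma|x|_{\mathcal E}^2$ for all $x$.

Fix $Z\in\mathcal C$, with modulus $r$ and $\theta=\theta(Z)$. Condition on $\eta_{0:d-1}=0$ and use the optimal inputs. For $j\ge0$ put $t=jH+2d$. Let $G_j$ be the event that there is no delivery outside $Z$ in $[d,t-d)$ and no delivery at all in $[t-d,t)$. It has probability $p^{\theta jH+d}$. On $G_j$, the state $x_t=A^dx_{t-d}$ depends only on $\eta_{0:t-1}$, and $|x_t|_{\mathcal E_Z}=|A^tx_0|_{\mathcal E_Z}$.

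For $k\in[0,H)\setminus Z$, let $F_{j,k}\subseteq G_j$ be the event that, in addition, $t+k$ is the only delivery in $[t,t+H+d)$. Given $\eta_{0:t-1}$ in $G_j$, it has probability at least $cp^d$. The events $F_{j,k}$ are disjoint, since $t+k$ is the first delivery outside $Z$. On $F_{j,k}$, every $\zeta\in\mathcal E^k$ satisfies
\begin{equation*}
\zeta A^{-H}\in\mathcal E,\qquad (\zeta A^{-H})Ax_{t+H}=\zeta Ax_t .
\end{equation*}
The $d$ packets from time $t+H$ on are dropped. Given $\eta_{0:t+H+d-1}$, the expected cost from that time on is therefore at least
\begin{equation*}
V(x_{t+H})\ge\sigma|x_{t+H}|_{\mathcal E}^2\ge c\,\sigma|x_t|^2_{\mathcal E^k}.
\end{equation*}
By \eqref{eq:span}, $\sum_k|x_t|^2_{\mathcal E^k}\ge c|x_t|^2_{\mathcal E_Z}$. Summing over $k$ and $j$,
\begin{equation}
V(x_0)\ge c\,\sigma p^{2d}\sum_{j\ge0}p^{\theta jH}\,|A^{jH+2d}x_0|^2_{\mathcal E_Z}.\label{eq:renew}
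\end{equation}

\textit{Step 3: The bound.} Suppose $\epsilon\le1/(2d)$, and put $M=\lfloor1/\epsilon\rfloor$. For a unit vector $\zeta\in\mathcal E_Z$, let $f(j)=\zeta(A/r)^{jH+2d}Ax_0$. By \eqref{eq:eps}, the sum in \eqref{eq:renew} is at least $e^{-H}\sum_{0\le j<M}|f(j)|^2$. Lemma \ref{lem:extra} with $m=1$, applied at the point $-2d/H$, bounds this below by $cM|\zeta Ax_0|^2$. Hence
\begin{equation*}
V(x_0)\ge c\,\sigma p^{2d}\epsilon^{-1}|x_0|^2_{\mathcal E_Z}
\end{equation*}
for all $x_0$ and all $Z\in\mathcal C$. Since $|x_0|_{\mathcal E}\le c\max_Z|x_0|_{\mathcal E_Z}$, the maximality of $\sigma$ forces $\epsilon\ge cp^{2d}$.

In all cases, then, $\epsilon\ge\min\{1/(2d),\,c(p_*/2)^{2d}\}$. This gives $p_*-p_d\ge e^{-c_1d}$ for large $d$ and completes the proof of Theorem \ref{thm:main}. \hfill$\blacksquare$

\section{Examples}
\subsection{Two Real Modes}
Let $A=\mathrm{diag}(2,3/2)$ and $B=(1,1)^T$. This plant is in Class I with $p_\infty=1/4$, and its thresholds can be computed directly.

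A delivery at time $k$ cannot change $e=(1,-1)x_{k+1}$. It can set $x_{k+1}=e\,(a_1,-a_2)^T$ for any $a_1+a_2=1$. If the next delivery comes $t$ steps later, $e$ is multiplied by $a_12^t+a_2(3/2)^t$. For $t\le d$ the controller sees $t$ and makes this factor zero, after which it can cancel the state. Otherwise it knows only that $t>d$. The least factor by which the mean square of $e$ is multiplied per delivery is therefore
\begin{equation*}
\mu_d(p)=\min_{a_1+a_2=1}\sum_{t>d}(1-p)p^{t-1}\big(a_12^t+a_2(3/2)^t\big)^2 .
\end{equation*}
For $p<1/4$, the cost is finite exactly when $\mu_d(p)<1$. Summing the geometric series gives
\begin{equation*}
p_0=1/9,\quad p_1\approx0.210,\quad p_2\approx0.243,\quad p_3=1/4 .
\end{equation*}
For the last value, the choice $a_1=0$ gives $\mu_3(p)<0.69$ for all $p<1/4$. Three steps of preview thus give the same critical probability as knowledge of the entire future.

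\subsection{An Unstable Oscillator}
Let $A$ be $\rho$ times the plane rotation by an angle $\varphi\in(0,\pi)$, and let $B$ be a nonzero column. If $\varphi/\pi$ is irrational, Corollary \ref{cor:generic} gives Class III with $p_\infty=\rho^{-2}$ and $\kappa=1$.

Suppose that $\varphi/\pi$ has denominator $b$ in lowest terms. Then $B_k$ and $B_l$ are parallel exactly when $k\equiv l\pmod b$. The critical sets are the residue classes modulo $b$, and $p_\infty=\rho^{-2b/(b-1)}$, in agreement with \cite{MoCritical}. Each $\mathcal D_Z$ is a line, so $\kappa=0$. The space $\mathcal G$ is the sum of $b-1$ distinct lines, none of which annihilates $B$. The plant is thus in Class I if $b=2$ and in Class II if $b\ge3$. All three classes already occur with two states and one input.

\section{Conclusion and Future Work}
We derived the optimal LQG controller for a defender who knows an IID drop watermark in advance and may expose only $d$ steps of it. We then classified all unstable, stabilizable and detectable plants by the way the critical drop probability depends on $d$. It reaches its limit at a finite $d$, or approaches it exponentially, or has relative gap asymptotic to $\kappa\log d/d$. The same classification governs estimators with a finite loss history. We have not treated Markovian drops, the exact exponent in Class II, or the effect of preview on the performance of attack detectors. These are natural next questions.

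\section{Appendix: Proof of Lemma \ref{lem:zeros}}
We use the following result.
\begin{theorem}[Schmidt \cite{Schmidt}]
Let $f(t)=\sum_jP_j(t)\alpha_j^t$ be a finite nonempty sum, where the $P_j$ are nonzero complex polynomials and the $\alpha_j$ are nonzero complex numbers. Suppose that no ratio $\alpha_i/\alpha_j$ with $i\ne j$ is a root of unity. Then the number of zeros of $f$ in $\mathbb Z$ is bounded by a function of the order $\sum_j(1+\deg P_j)$ alone.
\end{theorem}

\begin{proof}[of Lemma \ref{lem:zeros}]
Consider a polynomial of degree at most $n$ in the entries of $B_k$. On a residue class $k=b+ht$, it is an exponential polynomial in $t$. Its order is bounded in terms of $n$. Its bases lie in $\Gamma^h$, so no ratio of distinct bases is a root of unity. By Schmidt's theorem there is an integer $N$, independent of the coefficients, such that the polynomial vanishes either on the whole class or on at most $N$ of its points. Applied to the entries of $\xi B_k$, this proves 1) for any $N_0\ge N$. We take $N_0=Nh^n$.

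For 2), let $m=m_Z\le n-1$, and let the rows of $D$ be a basis of $\mathcal D_Z$. All times and residue classes below lie outside $Z$. Call a tuple $(k_1,\dots,k_j)$ with $j\le m+1$ \emph{extendable} if, for every choice of classes for $k_{j+1},\dots,k_{m+1}$, there are times in those classes such that $\{k_1,\dots,k_{m+1}\}$ is not deficient. Repeated entries are allowed. The empty tuple is extendable, by the maximality of $m_Z$.

Let $(k_1,\dots,k_j)$ be extendable, with $j\le m$. For each of the at most $h^n$ choices of classes, fix a completion that is not deficient. The matrix $D[B_{k_1}\cdots B_{k_{m+1}}]$ then has full row rank, so one of its maximal minors is nonzero. As $k_{j+1}$ moves in its class with the other times fixed, this minor vanishes at most $N$ times. Hence $(k_1,\dots,k_j,k)$ is extendable for all $k$ outside an exceptional set. This set has at most $N_0$ elements and is determined by $(k_1,\dots,k_j)$.

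Now let $T$ be deficient, and take a longest extendable tuple with entries in $T$. Subsets of $T$ are deficient, so the tuple has length at most $m$. No element of $T$ extends it, so $T$ lies in its exceptional set. Thus $|T|\le N_0$. An interval of length $\ell$ contains at most $(m+1)\ell^m$ tuples of length at most $m$. It therefore contains at most $(m+1)2^{N_0}\ell^m$ deficient sets.
\end{proof}

\section{Appendix: Proof of Lemma \ref{lem:extra}}
\begin{proof}
The functions $(t/M)^\alpha\chi^t$ span $\mathcal P$. Consider their Gram matrix under the uniform distribution on $\Omega_M$. The entries with equal $\chi$ are Riemann sums. They converge to the Gram matrix of the monomials on a unit cube, which is positive definite. The entries with different $\chi$ are $O(1/M)$, by summation by parts in a coordinate where the two vectors differ.

The smallest eigenvalue of the Gram matrix is therefore bounded away from zero for large $M$. So if $f(t)=\sum c_{\alpha,\chi}(t/M)^\alpha\chi^t$, then $\sum|c_{\alpha,\chi}|^2$ is at most a constant times the mean of $|f|^2$ over $\Omega_M$. Since $|(t/M)^\alpha\chi^t|\le(1+\|t\|/M)^a$, the Cauchy-Schwarz inequality completes the proof.
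\end{proof}

\end{document}
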